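# A Short Proof of Berger's Theorem on Admissible Minimax Estimation of a Normal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger (1976) constructed admissible minimax estimators of a $p$-variate normal mean, $p\ge 3$, for any known positive definite covariance matrix and any positive definite quadratic loss. A self-contained proof of his theorem is given. Admissibility is obtained from an exact least-squares identity, without diffusion theory or an approximating sequence of priors.

*Key words and phrases.* Admissibility, minimaxity, normal mean, quadratic loss, regret.

## 1. Introduction

Suppose that $X\sim N_p(\theta,\Sigma)$, where $p\ge3$ and $\Sigma$ is known and positive definite. Fix a positive definite matrix $Q$ and write $|v|_Q^2=v^tQv$. An estimator $\delta$ of $\theta$ has risk $R(\theta,\delta)=E_\theta|\delta(X)-\theta|_Q^2$. By Jensen's inequality, randomized estimators may be ignored.

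Extending work of Baranchik (1970) and Strawderman (1971), Berger (1976) found admissible minimax estimators for every $Q$ and $\Sigma$. His proof takes its minimaxity criterion from Berger (1975), and its admissibility criterion from the diffusion theory of Brown (1971). Later admissibility proofs, such as that of Brown and Hwang (1982), apply the method of Blyth (1951) directly.

The closest earlier argument, and the simplest known to me, is that of Maruyama and Strawderman (2021, Lemma 3.1 and Theorem 3.1). It is written for $Q=\Sigma=I$, where it covers Berger's admissible range. They damp the improper prior to get a sequence of proper priors and compute the corresponding Bayes rules. They then construct an integrable majorant by the Cauchy–Schwarz inequality, and conclude by dominated convergence and Blyth's lemma.

The proof below needs none of these steps. Berger's prior is a mixture of normal priors $\pi_\lambda$ with weight $\lambda^{-c}\,d\lambda$. Subtract the Bayes risk of each $\pi_\lambda$ *before* integrating over $\lambda$. For the estimator $X$, the regret that remains is exactly $p\lambda$, which is integrable against the weight when $c<2$. Berger's estimator is then the unique minimizer of a finite integrated regret, and so it is admissible for the same reason as a unique Bayes rule.

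This regret, divided by its value at $X$, is the relative savings loss of Efron and Morris (1973). The idea of minimizing its average over $\lambda$ goes back to their study of the spherical case. Its use here is to replace the limiting argument in the admissibility proof. Minimaxity is also proved in full, so none of the cited results is assumed.

## 2. Minimax estimators

Put $M=Q^{-1}\Sigma^{-1}$ and $\|x\|^2=|Mx|_Q^2=x^t(\Sigma Q\Sigma)^{-1}x$. The estimators of interest are

$$
\delta(x)=x-\frac{r(\|x\|^2)}{\|x\|^2}\,Mx,\qquad \delta(0)=0. \tag{1}
$$

One standard normal calculation serves both theorems. Let $\alpha$ be the least eigenvalue of $\Sigma Q$, or equivalently of $\Sigma^{1/2}Q\Sigma^{1/2}$. For $0<\lambda<\alpha$ the matrix $\lambda^{-1}\Sigma Q\Sigma-\Sigma$ is positive definite. Let $\pi_\lambda$ be the centered normal prior with this covariance matrix. Under $\pi_\lambda$ we have $X\sim N_p(0,\lambda^{-1}\Sigma Q\Sigma)$ and $\operatorname{Cov}(X-\theta,X)=\Sigma$. The marginal density of $X$ and the posterior mean of $\theta$ are therefore

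$$
m_\lambda(x)=K\lambda^{p/2}e^{-\lambda\|x\|^2/2},\qquad d_\lambda(x)=x-\lambda Mx, \tag{2}
$$

where $K$ does not depend on $\lambda$.

Let $b_\lambda$ be the Bayes risk of $d_\lambda$. Conditioning on $X$ shows that the regret of any estimator $\delta$ is

$$
D_\lambda(\delta):=\int R(\theta,\delta)\,\pi_\lambda(d\theta)-b_\lambda
=\int|\delta(x)-d_\lambda(x)|_Q^2\,m_\lambda(x)\,dx\in[0,\infty]. \tag{3}
$$

Since $\lambda\|X\|^2$ is marginally $\chi^2_p$,

$$
D_\lambda(X)=\lambda^2\int\|x\|^2m_\lambda(x)\,dx=p\lambda. \tag{4}
$$

**Theorem 1** (Berger (1975, 1976); Hudson (1974)). *If $r$ is nondecreasing and $0\le r\le2(p-2)$, the estimator (1) is minimax.*

**Proof.** The risk of $X$ is the constant $\operatorname{tr}(Q\Sigma)$, so (4) gives $b_\lambda=\operatorname{tr}(Q\Sigma)-p\lambda$. As $\lambda$ may be arbitrarily small, every estimator has maximum risk at least $\operatorname{tr}(Q\Sigma)$. It remains to show that the risk of (1) never exceeds this value.

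Fix $\theta$, let $f$ be the $N_p(\theta,\Sigma)$ density, and put $T=\|X\|^2$. For $s>0$, a change of scale gives

$$
E_\theta\frac{r(T/s^2)}{T}=\int\frac{r(\|x\|^2)}{\|x\|^2}\,s^{p-2}f(sx)\,dx.
$$

The right side may be differentiated under the integral at $s=1$. Indeed, $r$ is bounded, $\|x\|^{-2}$ is locally integrable because $p\ge3$, and the $s$-derivative of $s^{p-2}f(sx)$ is bounded in absolute value by some $Ce^{-\varepsilon\|x\|^2}$, uniformly for $1/2\le s\le2$. The left side is nonincreasing in $s$, so

$$
E_\theta\left[\frac{r(T)}{T}\{p-2-X^t\Sigma^{-1}(X-\theta)\}\right]\le0.
$$

Expanding the loss and using $QM=\Sigma^{-1}$, we obtain

$$
\begin{aligned}
R(\theta,\delta)-\operatorname{tr}(Q\Sigma)
&=E_\theta\left[\frac{r(T)}{T}\{r(T)-2X^t\Sigma^{-1}(X-\theta)\}\right]\\
&\le E_\theta\left[\frac{r(T)}{T}\{r(T)-2(p-2)\}\right]\le0. \qquad\square
\end{aligned}
$$

The change of scale is a form of the familiar integration by parts of Stein (1981), arranged so that $r$ need not be smooth.

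## 3. Admissibility of the minimax estimators

For $c<1+p/2$, Berger's estimator $\delta^c$ is given by (1) with $r$ equal to

$$
r_c(t)=\frac{t\int_0^\alpha\lambda^{p/2-c+1}e^{-\lambda t/2}\,d\lambda}{\int_0^\alpha\lambda^{p/2-c}e^{-\lambda t/2}\,d\lambda}. \tag{5}
$$

The following is his main theorem. He assumes $c\ge3-p/2$ in all three parts, but that bound is needed only in the first.

**Theorem 2.** *Let $p\ge3$, and let $Q$ and $\Sigma$ be positive definite. The estimator $\delta^c$ is*

(a) *minimax when $3-p/2\le c<1+p/2$;*

(b) *admissible when $c<2$;*

(c) *proper Bayes when $c<1$.*

**Proof.** (a) The substitution $u=\lambda t$ in (5) gives, for $t>0$,

$$
r_c(t)=E(U\mid U\le\alpha t),\qquad U\sim\chi^2_{p-2c+2}.
$$

(This chi-square form is well known; compare Morris and Lysy (2012, equation (3)).) Raising the truncation point adds only larger values of $U$. Thus $r_c$ is nondecreasing, and

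$$
0\le r_c\le EU=p-2c+2\le2(p-2).
$$

Theorem 1 now applies.

(b) Define the integrated regret of an estimator $\delta$ by

$$
S(\delta)=\int_0^\alpha D_\lambda(\delta)\,\lambda^{-c}\,d\lambda
=\int_{\mathbb R^p}\int_0^\alpha|\delta(x)-d_\lambda(x)|_Q^2\,m_\lambda(x)\lambda^{-c}\,d\lambda\,dx.
$$

The second equality follows from (3) and Tonelli's theorem.

For fixed $x$, the weight $m_\lambda(x)\lambda^{-c}\,d\lambda$ has a total mass $m(x)$ which is positive, and finite because $c<1+p/2$. By (2) and (5), $\delta^c(x)$ is exactly the mean of $d_\lambda(x)$ under this weight, once normalized. Expand the square in the inner integral about this mean. The cross term vanishes, and integration over $x$ gives

$$
S(\delta)=S(\delta^c)+\int|\delta(x)-\delta^c(x)|_Q^2\,m(x)\,dx \tag{6}
$$

for every $\delta$, with all terms in $[0,\infty]$. Taking $\delta=X$ and using (4) and $c<2$,

$$
S(\delta^c)\le S(X)=p\int_0^\alpha\lambda^{1-c}\,d\lambda<\infty. \tag{7}
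$$

Now suppose that $R(\theta,\delta)\le R(\theta,\delta^c)$ for all $\theta$. Then $D_\lambda(\delta)\le D_\lambda(\delta^c)$ for all $\lambda$, and so $S(\delta)\le S(\delta^c)$. By (7), the integral in (6) must be zero. Hence $\delta=\delta^c$ almost everywhere, and the two risk functions coincide. Thus $\delta^c$ is admissible.

(c) When $c<1$, the measure $G=\int_0^\alpha\pi_\lambda\,\lambda^{-c}\,d\lambda$ is finite, and

$$
\int R(\theta,\delta)\,G(d\theta)=S(\delta)+\int_0^\alpha b_\lambda\,\lambda^{-c}\,d\lambda.
$$

The last term is finite and does not involve $\delta$. By (6) and (7), $\delta^c$ is Bayes, with finite Bayes risk, for the probability measure proportional to $G$. $\square$

In particular, $\delta^c$ is both admissible and minimax for $3-p/2\le c<2$, a range which is nonempty for every $p\ge3$. The endpoint $c=2$ lies outside Berger's theorem, and also outside this argument, since the integral in (7) then diverges.

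The proof of (b) works unchanged if $\lambda^{-c}\,d\lambda$ is replaced by any nonzero measure $H$ on $(0,\alpha)$ with $\int\lambda\,H(d\lambda)<\infty$. The mass $m(x)$ is still finite, because $\lambda^{p/2}\le\alpha^{p/2-1}\lambda$, and the corresponding weighted mean of the $d_\lambda$ is admissible. For $Q=\Sigma=I$ and $\lambda=1/(1+g)$, with $g$ the prior variance, this is the sufficient condition of Maruyama and Strawderman (2021, Theorem 3.1).
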